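# How Many Strata Make Compliance Information Free? Safe Estimation of Individual Prescription Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the compliance level $\gamma$ is low, the compliance-aware estimator of Rahier et al. (2020) has a variance of order $\gamma$ times that of the standard estimator of the Individual Prescription Effect (IPE). It is inconsistent, however, if a hidden variable confounds intake and outcome. We ask how much of the gain can be kept by a *safe* estimator, one that is asymptotically never worse than the standard estimator, with or without confounding. With one or two covariate strata, nothing can be kept. With $K$ balanced strata, all of it can be kept except a fraction
$$(2/e)^{K/2}\exp\Big(-(1+o(1))\sqrt{\tfrac38K\log K}\Big),$$
and we determine this fraction up to a factor $1+o(1)$. Safety therefore becomes free at a sharp threshold $K\sim\frac{2}{1-\log2}\log\frac1\gamma$. The same fraction is, asymptotically, the least relative risk that a minimax estimator of a normal mean can have at a point. It is smaller, by a superpolynomial factor, than anything Stein's differential inequality can certify. For ranking by the Area Under the Uplift Curve, no number of strata allows a safe gain.

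## 1 Introduction

In advertising, medicine and job training, the decision maker controls the prescription $P$ of a treatment but not its intake $T$. For an individual with covariates $x$ and outcome $Y$, the relevant quantity is then
$$\tau_x=\mathbb E[Y\mid X=x,P=1]-\mathbb E[Y\mid X=x,P=0].\tag{1}$$

If $P$ is randomized, a difference of means estimates (1) with no further assumption, but it is very noisy when few individuals comply. Rahier et al. (2020) proposed the C-IPE estimator, which multiplies an estimate of the compliance by an estimate of the effect of intake. In a single stratum they proved that its asymptotic variance is $O(\gamma)$ times the standard one.

This gain requires $X$ to contain every confounder of $T$ and $Y$, which randomization does not guarantee. For example, a user who is online more often is more likely both to see an ad and to visit the advertiser. A practitioner would like the accuracy of C-IPE when its assumption holds, and no loss relative to the standard estimator when it fails.

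Stein shrinkage is known to deliver part of this. Low compliance changes the question, because the C-IPE risk is then only a fraction of order $\gamma$ of the gain. Even a small unrecovered share of the gain can dominate the error, so we need to know exactly how small that share can be.

We make four contributions.

1. We formalize safety and relate the unrecovered share to a Gaussian decision problem (Sections 3 and 4.1).
2. We find the exponential rate of this share for arbitrary strata, and an asymptotic equivalent for balanced strata. The lower bounds cover all estimators (Section 4.2).
3. We show that the classical sufficient condition for minimaxity misses the optimum by a superpolynomial factor, and we locate the number of strata at which safety becomes free (Section 4.2).
4. We show that no safe gain exists for ranking (Section 4.3).

## 2 Related work

Three lines of work bear on the question: the use of compliance information, the combination of biased and unbiased estimators, and minimax shrinkage.

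First, the causal model and the C-IPE estimator are those of Rahier et al. (2020), who list stability under changes of assumptions as an open direction. For bandits, Della Penna et al. (2016) use compliance while preserving regret bounds up to a multiplicative factor.

Second, doing well under a restriction while limiting the worst case is the programme of Hodges and Lehmann (1952) and Bickel (1983, 1984). Armstrong et al. (2023) compute the trade-off for a scalar target. For vector targets, Green and Strawderman (1991), Hansen (2016), Cheng et al. (2019) and Rosenman et al. (2020) shrink an unbiased estimator towards a possibly biased one and prove dominance. Our notion of safety and the form of our estimators come from this literature. With the customary James–Stein constant, such estimators leave a share of order $1/K$ unrecovered.

Finally, minimaxity of an estimator $\delta(z)=z+d(z)$ of a normal mean is usually established through the inequality
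$$2\operatorname{div}d+|d|^2\le0\tag{2}$$
of Stein (1981). The conditions of Baranchik (1970) and of Efron and Morris (1976) imply it. Berger (1982) studies restricted-risk problems in several dimensions. The closest work is Hansen (2015), who derives the lowest achievable risk among orthogonally invariant estimators *that satisfy the Efron–Morris conditions*. We treat the risk at the origin with no restriction on the estimator, and Proposition 3 shows that the answer changes. To our knowledge, the unrestricted optimum had not been determined.

## 3 Framework

### 3.1 Non-compliance setting

We observe $n$ i.i.d. copies of $(X,P,T,Y)$. The covariate $X$ takes values in $\{1,\dots,K\}$ with known probabilities $\pi_x>0$. The variables $P,T,Y$ are binary, and $P\sim\mathrm{Bern}(1/2)$ is randomized. With $U$ unobserved and independent noises, the structural assignments are
$$X=f_X(U,N_X),\qquad T=f_T(X,U,N_T)\,P,\qquad Y=f_Y(X,T,U,N_Y).\tag{3}$$
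The model $\mathfrak C$ of Rahier et al. is the case in which $f_T$ ignores $U$. We have added only the arrow $U\to T$.

**Notations.** The observed law is described by $Q=(\gamma_x,q_{1x},q'_x,q_{0x})_{x\le K}$, where
$$\begin{aligned}\gamma_x&=\mathbb P(T=1\mid x,P=1),& q_{1x}&=\mathbb P(Y=1\mid x,T=1),\\ q'_x&=\mathbb P(Y=1\mid x,P=1,T=0),& q_{0x}&=\mathbb P(Y=1\mid x,P=0).\end{aligned}$$
Thus $\tau_x=\gamma_xq_{1x}+(1-\gamma_x)q'_x-q_{0x}$.

Let $\Omega$ be the open set of $Q\in(0,1)^{4K}$ with $0<q_{0x}-(1-\gamma_x)q'_x<\gamma_x$ for all $x$. Model (3) generates every $Q\in\Omega$. To see this, let $U$ record the stratum and whether the individual would comply, and give untreated compliers the outcome rate $(q_{0x}-(1-\gamma_x)q'_x)/\gamma_x$. The laws in $\Omega$ generated by $\mathfrak C$ form
$$\Omega_0=\{Q\in\Omega:\ q'_x=q_{0x}\text{ for all }x\}.$$

### 3.2 Safe estimators

Hats denote empirical frequencies, with $0/0=0$. The standard estimator $\hat\tau^{IPE}$ is the empirical version of (1). The C-IPE estimator is
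$$\hat\tau^{C}_x=\hat\gamma_x\big(\hat q_{1x}-\hat{\mathbb P}(Y=1\mid x,T=0)\big).$$
We measure accuracy by the rescaled mean squared error over individuals (PEHE),
$$R_n(\hat\tau,Q)=n\sum_x\pi_x\,\mathbb E_Q(\hat\tau_x-\tau_x)^2 .$$
Set
$$\begin{aligned}v_x&=2\gamma_xq_{1x}(1-q_{1x})+\tfrac{2\gamma_x^2}{2-\gamma_x}q_{0x}(1-q_{0x})+2\gamma_x(1-\gamma_x)(q_{1x}-q_{0x})^2,\\ w_x&=\tfrac{8(1-\gamma_x)}{2-\gamma_x}\,q_{0x}(1-q_{0x}),\end{aligned}$$
and $V=\sum_xv_x$, $W=\sum_xw_x$. On $\Omega_0$, the risks of $\hat\tau^C$ and $\hat\tau^{IPE}$ tend to $V$ and $V+W$ respectively. So $W$ is the gain from compliance information.

**Definition 1.** An estimator $\hat\tau$ is *safe* if, for every compact $\mathcal F\subset\Omega$,
$$\limsup_n\ \sup_{Q\in\mathcal F}\big[R_n(\hat\tau,Q)-R_n(\hat\tau^{IPE},Q)\big]\le0 .$$

To exclude superefficiency, we assess $\hat\tau$ at $Q\in\Omega_0$ by its local maximal risk under $\mathfrak C$,
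$$R^0(\hat\tau,Q)=\sup_h\limsup_nR_n(\hat\tau,Q+h/\sqrt n),$$
where $h$ ranges over the directions that preserve $q'=q_0$. Our object of study is the *unrecovered share*
$$\rho(Q)=\inf_{\hat\tau\text{ safe}}\frac{R^0(\hat\tau,Q)-V}{W}.$$

We call $Q\in\Omega_0$ *balanced* if all the $w_x$ are equal. This holds when the compliance and the untreated outcome rate are common to the strata. Stratum sizes and treatment effects may still vary freely.

## 4 Proposed Approach

### 4.1 Definition and basic properties

Let $Z\sim\mathcal N(\theta,I_K)$ and $\|z\|_w^2=\sum_xw_xz_x^2$. An estimator $\delta$ is *minimax* if $\mathbb E_\theta\|\delta(Z)-\theta\|_w^2\le W$ for all $\theta$. Define
$$r(w)=\inf_{\delta\text{ minimax}}\mathbb E_0\|\delta(Z)\|_w^2/W,$$
and write $r_K$ for its value when the weights are equal.

We use two rules. The first is the classical positive-part rule with twice the James–Stein constant (see Baranchik, 1970; Bock, 1975):
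$$\delta_1(z)=\big(1-c(w)/\|z\|_w^2\big)_+z,\qquad c(w)=2\big(W-2\max_xw_x\big)_+ .$$

The second is for equal weights and $K\ge151$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\Lambda(y)=1/(1+e^{-y})$. Put
$$z_K=\sqrt{\log\frac K{48\pi}},\qquad M_K=\frac{\bar\Phi(z_K)}{\varphi(z_K)},\qquad t_K=2K+\sqrt{6K}\,(z_K+M_K)+\frac{8z_K^2+55}9 .$$
For $\varepsilon\in(0,1)$, define
$$\delta_2(z)=g(|z|^2)\,z,\qquad g(s)=\Big(1-\frac{K-2}s\Big)_+\Lambda\Big(\frac{s-t_K+\varepsilon}4\Big).$$
This is a smoothed pre-test followed by James–Stein shrinkage, in the spirit of Sclove et al. (1972). The position and shape of the gate are what will make it optimal.

Both rules give IPE estimators. Let $H=\hat\tau^{IPE}-\hat\tau^C$, $N=n\sum_x\pi_xH_x^2$ and $\hat\eta=\big(1-n^{1/4}(\max_x\hat w_x-\min_x\hat w_x)\big)_+$. Define
$$\hat\tau^{(1)}=\hat\tau^C+\big(1-c(\hat w)/N\big)_+H,\qquad \hat\tau^{(2)}=\hat\eta\big[\hat\tau^C+g(KN/\hat W)H\big]+(1-\hat\eta)\hat\tau^{(1)},$$
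where a shrinkage factor is set to $1$ if $N\hat W=0$. Each is a convex combination of the C-IPE and standard estimators.

**Lemma 1.** *Let $Q\in\Omega_0$.*

1. *We have $\rho(Q)\ge r(w)$.*
2. *The rule $\delta_1$ is minimax, $\hat\tau^{(1)}$ is safe, and $R^0(\hat\tau^{(1)},Q)=V+\mathbb E_0\|\delta_1\|_w^2$.*
3. *If $\delta_2$ is minimax for equal weights, then $\hat\tau^{(2)}$ is safe, and $R^0(\hat\tau^{(2)},Q)=V+\mathbb E_0\|\delta_2\|_w^2$ when $Q$ is balanced.*

All proofs are in the appendix.

### 4.2 Asymptotic variance properties

We begin with arbitrary strata. Let $\kappa=W/\max_xw_x$ be their effective number, and let
$$I(w)=\sup_{0\le\alpha<1/\max w}\Big\{\alpha W+\tfrac12\sum_x\log(1-\alpha w_x)\Big\},\qquad I_0=\frac{1-\log2}2 .$$

**Proposition 1.** *Let $Q\in\Omega_0$. If $K\le2$, then $\rho(Q)=1$. If $\kappa\ge2$, then for a universal constant $C$,*
$$e^{-I(w)-C\sqrt{\kappa\log\kappa}}\ \le\ r(w)\ \le\ \rho(Q)\ \le\ \frac6\kappa\,e^{-I(w)} .$$
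*Moreover $I_0\kappa\le I(w)\le\kappa/2$, and $I(w)=I_0K$ for equal weights.*

In the single-stratum setting of Rahier et al., then, no part of the gain is safe. With many strata, the unrecovered share is exponentially small and $\hat\tau^{(1)}$ attains the best exponent. Our main result gives the share itself in the balanced case.

**Proposition 2.** *Let $f$ be the $\chi^2_K$ density. As $K\to\infty$, uniformly over balanced $Q$,*
$$\rho(Q)\sim r_K\sim2f(t_K)\sim\frac{(2/e)^{K/2}}{2\sqrt{\pi K}}\exp\Big\{-\sqrt{\tfrac{3K}8}\,(z_K+M_K)-\tfrac{43}{72}z_K^2-\tfrac{41}{18}\Big\}.\tag{4}$$
*For fixed $\varepsilon$ and all large $K$, the rule $\delta_2$ is minimax, and $\mathbb E_0|\delta_2|^2/K\sim e^{\varepsilon/4}r_K$.*

The intuition is as follows. Reporting $0$ has loss $|\theta|^2$, which is acceptable up to $|\theta|^2=K$. This suggests opening the gate at $|Z|^2\approx2K$. But opening it saves about $K/2$. When $|\theta|^2=K+u$, the gate therefore needs to open only with probability about $2u/K$, and it can be placed about $\sqrt{\log K}$ standard deviations further out.

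A pointwise condition such as (2) cannot use this averaging.

**Proposition 3.** *Among estimators that satisfy (2) in the sense of distributions, the infimum of $\mathbb E_0|\delta|^2/K$ has exact order $K^{-5/2}(2/e)^{K/2}$. It exceeds $r_K$ by the factor $\exp\big((1+o(1))\sqrt{3K\log K/8}\big)$.*

We can now answer the question in the title. The best safe risk divided by the C-IPE risk is $1+\rho W/V$. We call this ratio the *price of safety*.

**Corollary 1.** *Let $\gamma_x=\gamma\to0$ and $q'_x=q_{0x}=q_0$, with $q_0\in(0,1)$ fixed and the $q_{1x}$ in a fixed compact subset of $(0,1)$. Let $K^*$ be the least $K\ge151$ with $2f(t_K)\le\gamma$. The price of safety tends to $1$ if $K-K^*\to+\infty$, and to $\infty$ if $K-K^*\to-\infty$. Moreover,*
$$K^*=\frac{\log(1/\gamma)}{I_0}-(1+o(1))\sqrt{\frac{3\log(1/\gamma)\log\log(1/\gamma)}{8I_0^3}},\qquad \frac1{I_0}\approx6.52 .$$

**Remark 1.** As in the variance bound of Rahier et al., the limit $n\to\infty$ is taken first. Formula (4) is meant for large $K$. For moderate $K$, one should use the risk of $\hat\tau^{(1)}$, which Lemma 1 gives for every $K$.

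### 4.3 Ranking

IPE models are also used to rank individuals. For an ordering $o$ of the strata, the population Area Under the Uplift Curve is
$$\mathrm{AUUC}(o)=\langle m_o,\tau\rangle,\qquad (m_o)_x=\pi_x\Big(\frac{\pi_x}2+\sum_{x'\text{ ranked after }x}\pi_{x'}\Big).$$
Let $o_n$ sort the strata by decreasing $\hat\tau^{IPE}$. For another ranking rule $\hat o_n$, put
$$\Delta_n(Q)=\sqrt n\,\mathbb E_Q\big[\mathrm{AUUC}(\hat o_n)-\mathrm{AUUC}(o_n)\big].$$

**Proposition 4.** *Let $K$ be arbitrary. If $\liminf_n\inf_{Q\in\mathcal F}\Delta_n(Q)\ge0$ for every compact $\mathcal F\subset\Omega$, then $\Delta_n(Q+h/\sqrt n)\to0$ for all $Q\in\Omega$ and all $h$.*

So any first-order AUUC gain must be paid for by a first-order loss elsewhere in $\Omega$. The two usual evaluation metrics give opposite answers to our question.

## 5 Numerical Illustration

The compliance sensitivity experiment of Rahier et al. has equal weights $w_x$. It uses $K=10$, a common $\gamma$, $q_0=0.1$, and $q_{1x}=0,0.1,\dots,0.9$. The boundary value $q_{1x}=0$ does not affect the delta-method calculation of the risks.

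Let $\bar F_k$ be the $\chi_k^2$ upper tail. The positive-part rule with constant $c$ has risk at the origin
$$K\bar F_{K+2}(c)-2c\bar F_K(c)+\frac{c^2}{K-2}\bar F_{K-2}(c).$$
The unrecovered share is $12.6\%$ for the customary $c=8$, and $0.80\%$ for $\hat\tau^{(1)}$, which uses $c=16$. The table gives the limiting PEHE relative to the standard estimator. These are closed-form values, not simulations.

| $\gamma$ | C-IPE (not safe) | Customary shrinkage | $\hat\tau^{(1)}$ |
|---|---|---|---|
| 0.1 | 0.172 | 0.276 | 0.179 |
| 0.01 | 0.020 | 0.143 | 0.028 |
| 0.001 | 0.002 | 0.128 | 0.010 |

## 6 Conclusion and Future Work

For PEHE, about $6.52\log(1/\gamma)$ balanced strata are necessary and sufficient to keep the benefit of compliance information at no asymptotic cost under hidden confounding. For AUUC, no number suffices. The analysis also gives an asymptotic equivalent for the least risk of a minimax normal mean estimator at a point.

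Three questions remain: (i) the analogue of (4) for unequal weights, (ii) regimes in which $K$ and $\gamma$ vary with $n$, and (iii) the AUUC gain available when a small loss is tolerated.

## A Proofs

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### A.1 Lemma 1

**Proof.** There are three steps.

**1. Local expansion.** Let $\hat p_x$ be the empirical prescription rate in stratum $x$. When no cell is empty, direct algebra gives
$$H_x=\frac{1-\hat\gamma_x}{1-\hat p_x\hat\gamma_x}\,(\hat q'_x-\hat q_{0x}).$$
The coordinates of $\hat Q$ are asymptotically independent and normal. Their covariance $\Sigma$ is the inverse Fisher information. Multiplied by $n\pi_x$, the variances of $\hat\gamma_x,\hat q_{1x},\hat q'_x,\hat q_{0x}$ tend to
$$2\gamma_x(1-\gamma_x),\qquad \frac{2q_{1x}(1-q_{1x})}{\gamma_x},\qquad\frac{2q'_x(1-q'_x)}{1-\gamma_x},\qquad 2q_{0x}(1-q_{0x}).$$
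On $\Omega_0$, the delta method gives the variances $v_x$, $w_x$ and $v_x+w_x$ for $\hat\tau_x^C$, $H_x$ and their sum. The first two are therefore asymptotically independent.

Suppose that $Q_n$ tends to a point of $\Omega_0$ and that $\sqrt n(q'-q_0)$ converges. Then, jointly,
$$\sqrt{n\pi_x}\,H_x\rightsquigarrow\sqrt{w_x}Z_x,\qquad\sqrt{n\pi_x}\,\big(\hat\tau^C_x-\tau_x(Q_n)\big)\rightsquigarrow\sqrt{v_x}A_x-\sqrt{w_x}\theta_x .\tag{5}$$
Here $A\sim\mathcal N(0,I_K)$ and $Z\sim\mathcal N(\theta,I_K)$ are independent, and $\theta_x$ is a positive multiple of $\lim\sqrt n(q'_x-q_{0x})$. Binomial moment bounds also show that $n^2\,\mathbb E|\hat\tau^{IPE}-\tau|^4$ is bounded on compact subsets of $\Omega$.

**2. Upper bounds.** By Stein's identity, the risk of $\delta_1=z+d$ is $W+\mathbb E_\theta\sum_xw_x(2\partial_xd_x+d_x^2)$. If $c(w)=0$ then $d=0$. Otherwise, the sum equals $\|z\|_w^2-2W<0$ where $\|z\|_w^2<c(w)$. Elsewhere it is at most
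$$c(w)\big(c(w)-2W+4\max_xw_x\big)/\|z\|_w^2=0 .$$
So $\delta_1$ is minimax.

To prove safety, it suffices to consider sequences $Q_n\to Q_*\in\Omega$. Passing to a subsequence, we may assume that $n^{1/4}(\max w-\min w)(Q_n)$ converges in $[0,\infty]$. We may also assume that $\sqrt n(q'-q_0)$ either converges or tends to infinity in norm. Since $\hat w-w(Q_n)=O_P(n^{-1/2})$, the weight $\hat\eta$ tends in probability to a constant $\eta$. This constant is $0$ unless the $w_x(Q_*)$ are equal.

For $i=1,2$, the correction $n\sum_x\pi_x(\hat\tau_x^{(i)}-\hat\tau_x^{IPE})^2$ is bounded by a constant and tends to $0$ as $N\to\infty$. This follows from the same properties of $\min(N,c(\hat w)^2/N)$ and of $s(1-g(s))^2$. In particular, the losses are uniformly integrable.

If $\sqrt n|q'-q_0|\to\infty$, then $N\to\infty$ in probability, and the risk difference with $\hat\tau^{IPE}$ tends to $0$. Otherwise, (5) gives
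$$R_n(\hat\tau^{(2)},Q_n)\to V+\mathbb E_\theta\|\eta\delta_2+(1-\eta)\delta_1-\theta\|_w^2\le V+W$$
by convexity. The same holds for $\hat\tau^{(1)}$ with $\eta=0$. This proves safety.

Along the sequences that define $R^0$ we have $\theta=0$, and $\eta=1$ if $Q$ is balanced. This gives the stated values of $R^0$.

**3. Lower bound.** Let $\hat\tau$ be safe and fix $Q\in\Omega_0$. The experiments indexed by $Q+h/\sqrt n$ converge to the observation of $G\sim\mathcal N(h,\Sigma)$. By Step 1, we can choose linear coordinates $(A,Z,B)$ for $G$, with identity covariance and mean $(\mu,\theta,\nu)$, such that
$$\sqrt{n\pi_x}\,\big(\tau_x(Q+h/\sqrt n)-\tau_x(Q)\big)\to\sqrt{v_x}\mu_x+\sqrt{w_x}\theta_x .$$
In these coordinates, $\theta=0$ exactly when $h$ preserves $q'=q_0$. We fix $\nu=0$.

Safety makes $\sqrt n(\hat\tau-\tau(Q))$ tight. By Prohorov's theorem and Le Cam's third lemma, a subsequence converges in law under every $h$. The representation theorem (van der Vaart, 1998, Theorem 7.10) states that such limit laws are those of a single randomized statistic of $G$. By the portmanteau lemma, we obtain an estimator $\tilde\tau$ of $\sqrt v\mu+\sqrt w\theta$ whose quadratic risk is at most $V+W$ everywhere, and at most $R^0=R^0(\hat\tau,Q)$ when $\theta=0$. Here products are taken coordinatewise.

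Now draw $\mu\sim\mathcal N(0,sI_K)$. Then $\mu-\mathbb E[\mu\mid A]$ is independent of the observations and has coordinate variance $s/(1+s)$. Set
$$\delta^s(Z)=\mathbb E\big[(\tilde\tau-\sqrt v\,\mathbb E[\mu\mid A])/\sqrt w\ \big|\ Z\big].$$
This does not depend on $\theta$. Orthogonality and Jensen's inequality give
$$\mathbb E_\theta\|\delta^s-\theta\|_w^2\le W+\frac V{1+s},\qquad\mathbb E_0\|\delta^s\|_w^2\le R^0-V+\frac V{1+s}.$$
Let $s\to\infty$ along a sequence for which $\delta^s$ converges weakly in $L^2(\mathbb P_0)$. By Mazur's lemma, convex combinations of its tails converge almost everywhere to some $\delta$. By convexity and Fatou's lemma, $\delta$ is minimax and $\mathbb E_0\|\delta\|_w^2\le R^0-V$. Hence $R^0\ge V+r(w)W$. $\blacksquare$

### A.2 Proposition 1

**Proof.** By Lemma 1, we may work in the Gaussian problem. Rescale and relabel so that $w_1=\max_xw_x=1$, and hence $W=\kappa$. Write $N=\|Z\|_w^2$.

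**1. One or two strata.** We use an argument of Shinozaki (1975). Suppose $z+d$ is minimax for the weights $w$. Since $w_x^2\le w_x$, the estimator $z+\mathrm{diag}(w)d$ has unweighted risk at most $K$. Unless $d=0$ almost everywhere, its average with $z$ strictly dominates $z$. This contradicts the admissibility of $z$ for $K\le2$ (Stein, 1956). So $r(w)=1$.

**2. The exponent.** The inequality $\log(1-y)\le-y$ gives $I\le W/2$. Taking $\alpha=1/2$ and using $\log(1-w_x/2)\ge-w_x\log2$ gives $I\ge I_0W$. For equal weights, $\alpha=1/2$ is the maximizer.

From now on $\alpha$ is the maximizer and $\beta_x=\alpha w_x/(1-\alpha w_x)$. Stationarity reads $\sum_xw_x\beta_x=W$. Hence $\beta_1=\max_x\beta_x\in[1,W]$ and $\alpha\in[1/2,1)$.

**3. Upper bound.** Here $c(w)=2W-4$. Using $y_+\le\frac2{e\alpha}e^{\alpha y/2}$,
$$\mathbb E_0\|\delta_1\|_w^2\le\mathbb E_0(N-2W+4)_+\le\frac{2e^{2\alpha}}{e\alpha}\,e^{-I}\le6e^{-I}.$$

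**4. Lower bound.** Draw $\theta_x\sim\mathcal N(0,\beta_x)$ independently. The marginal law of $Z$ has density
$$\exp\{I+\alpha(N-2W)/2\}\tag{6}$$
with respect to $\mathbb P_0$.

We use Lemma 1 of Laurent and Massart (2000). For $a_x\ge0$ and independent standard normal $\xi_x$, it states that each of the events
$$\textstyle\sum_xa_x(\xi_x^2-1)>2|a|\sqrt y+2y\max_xa_x,\qquad\sum_xa_x(\xi_x^2-1)<-2|a|\sqrt y$$
has probability at most $e^{-y}$. Take $y=\log(8W+4)$.

Let $D=W+1-\sum_{x\ge2}w_x\theta_x^2$. Markov's inequality gives $\mathbb P(D\ge0)\ge1/(W+1)$. Since $\sum_x(w_x\beta_x)^2\le\beta_1W$, the lower tail bound then shows that
$$0\le D\le1+\beta_1+2\sqrt{\beta_1Wy}$$
with probability at least $1/(2W+2)$. Given such a $D$, the probability that $\theta_1^2\in[D,D+1]$ is at least $e^{-(D+1)/(2\beta_1)}/\sqrt{2\pi\beta_1(D+1)}$. As $1\le\beta_1\le W$, the shell
$$W+1\le\|\theta\|_w^2\le W+2$$
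has prior probability at least $e^{-C\sqrt{W\log W}}$.

Let $\delta$ be minimax, fix $\theta$ in the shell, and put $\epsilon=1/(4\sqrt{W+2})$. When $\|\delta\|_w<\epsilon$, the loss is at least $W+1/2$. Therefore $\mathbb P_\theta(\|\delta\|_w\ge\epsilon)\ge1/(2W+1)$.

Next write $Z=\theta+\xi$, so that $N=\|\theta\|_w^2+2\sum_xw_x\theta_x\xi_x+\|\xi\|_w^2$. The Gaussian tail bound and the upper tail bound above give $N\le2W+C\sqrt{W\log W}$, except with probability $2e^{-y}=1/(4W+2)$. The event
$$E=\big\{\|\delta\|_w\ge\epsilon,\ N\le2W+C\sqrt{W\log W}\big\}$$
thus has marginal probability at least $e^{-C\sqrt{W\log W}}$. By (6), $\mathbb P_0(E)\ge e^{-I-C\sqrt{W\log W}}$. We conclude with $\mathbb E_0\|\delta\|_w^2\ge\epsilon^2\,\mathbb P_0(E)$. $\blacksquare$

### A.3 Proposition 2

**Notations.** All weights equal $1$. We write $z,M,t$ for $z_K,M_K,t_K$, and set
$$\sigma=\sqrt{6K},\qquad\ell=\log K,\qquad S=|Z|^2,\qquad\lambda=|\theta|^2=K+u .$$
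Let $f_\lambda$ be the density of $S$, and let $L=f_\lambda/f$. The symbol $\tilde O$ hides powers of $\ell$. Define
$$a=a(u)=z+M-u/\sigma,\qquad F(u)=\tfrac K2\bar\Phi(a),\qquad u_*=\sigma M,\qquad\omega=u/u_* .$$

The choice of $z$ gives $\varphi(z)=2\sigma/K$, so $F(u_*)=u_*$ and $F'(u_*)=1$. The function $F$ is convex for $u\le\sigma z$, and hence $F(u)\ge u$ there. We call $-1\le u\le3u_*$ the *critical range*. Since $zM\to1$, we have $u_*\to\infty$ and, uniformly on the critical range,
$$F'(u)=e^{\omega-1}+o(1),\qquad F(u)/u_*=e^{\omega-1}+o(1).\tag{7}$$

**Proof.** There are five steps:

1. The posterior mean on a sphere
2. The gain from a threshold
3. Lower bound
4. Minimaxity of $\delta_2$
5. Wrap up

**1. The posterior mean on a sphere.** Let $\theta$ be uniform on $\{|\theta|^2=\lambda\}$. The marginal density of $Z$ with respect to $\mathbb P_0$ is $L(S)$, which is the spherical average of $e^{\theta\cdot Z-\lambda/2}$. Differentiating gives $\mathbb E[\theta\mid Z]=b(S)Z$, where $b=2(\log L)'$. Put $\Gamma(s)=s\,b(s)^2$. By Jensen's inequality, $\Gamma\le\lambda$.

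The risk of $\delta_2$ depends only on $\lambda$, so it equals
$$\lambda-\mathbb E_\lambda\big[S\,g\,(2b-g)\big].\tag{8}$$

Taking the Laplacian of the spherical average gives $4sL''+2KL'=\lambda L$, that is,
$$2sb'+sb^2+Kb=\lambda .$$
The product formula for Bessel functions gives $L(s)=e^{-\lambda/2}\prod_i(1+\lambda s/j_i^2)$, where the $j_i$ are the positive zeros of $J_{K/2-1}$. Thus $b=2\sum_i\lambda/(j_i^2+\lambda s)$, which implies $-b\le sb'\le0$. It follows that $\lambda\le sb^2+Kb\le\lambda+2b$ and $0<b\le\lambda/(K-2)$.

Let $u$ be in the critical range and $|s-2K|\le\sigma\ell$. Expanding the positive root of $sb^2+Kb=\lambda+O(1)$ around $1/2$ gives
$$b=\frac12+\frac{u-(s-2K)/4}{3K}+O\Big(\frac{\ell^2}K\Big),\qquad\Gamma=\frac K2+\frac{2u}3+\frac{s-2K}{12}+O(\ell^2).\tag{9}$$
The event $|S-2K|>\sigma\ell$ has probability at most $e^{-c\ell^2}$. It contributes $o(1)$ to every expectation computed below in the critical range.

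**2. The gain from a threshold.** The variable $S$ is distributed as a sum of $K$ i.i.d. copies of $(\xi+\sqrt{\lambda/K})^2$, with $\xi$ standard normal. It has mean $2K+u$, variance $\sigma_u^2=6K+4u$ and third cumulant $32K+24u$.

For $\lambda/K\in[1/2,2]$, the summands have uniformly bounded moments. Their characteristic function is bounded in modulus by that of $\chi_1^2$, so Cramér's condition also holds uniformly. The Edgeworth expansion through order $K^{-1}$ (Petrov, 1975, Chapter VI) therefore gives, uniformly in $\lambda$ and $s$,
$$\mathbb P_\lambda(S>2K+u+\sigma_us)=\bar\Phi(s)+\frac{32K+24u}{6\sigma_u^3}(s^2-1)\varphi(s)+O\Big(\frac{1+|s|^5}K\varphi(s)+K^{-3/2}\Big).\tag{10}$$

Let $u$ be in the critical range, let $|y|\le\ell^2$, and put $c_K=(8z^2+55)/9$. The threshold $t+y=2K+u+\sigma a+c_K+y$ corresponds to
$$s=a+\frac{c_K+y-2ua/\sigma}\sigma+\tilde O(K^{-1}).$$
The skewness coefficient in (10) is $8/(9\sigma)+\tilde O(K^{-1})$, and $\varphi(a)=O(K^{-1/2})$. Hence
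$$\mathbb P_\lambda(S>t+y)=\bar\Phi(a)+\frac{\varphi(a)}\sigma\Big\{\frac{2ua}\sigma+\frac89(a^2-1)-c_K-y\Big\}+\tilde O(K^{-3/2}).\tag{11}$$
We have $ua/\sigma=\omega+o(1)$ and $a^2-z^2=2(1-\omega)+o(1)$. The expression in braces therefore equals $\frac29(\omega-1)-5-y+o(1)$.

Now integrate (9) over $\{S>t+y\}$, splitting $S-2K=(t+y-2K)+(S-t-y)$. Recall that $F'(u)=K\varphi(a)/(2\sigma)=\sigma\varphi(a)/12$. The contributions are as follows.

- The term $K/2$ gives $F(u)+F'(u)\{\frac29(\omega-1)-5-y\}+o(1)$.
- The terms $2u/3+O(\ell^2)$ give $O(u_*\bar\Phi(a))=O(z^{-2})$.
- The term $(t+y-2K)/12$ gives $(1+o(1))\,\sigma z\bar\Phi(a)/12=F'(u)+o(1)$.
- The term $(S-t-y)/12$ gives $O(\sigma\varphi(a)/a^2)+o(1)=o(1)$, by integrating (10) over thresholds up to $2K+\sigma\ell$.

Thus, uniformly on the critical range and for $|y|\le\ell^2$,
$$\mathbb E_\lambda\big[\Gamma(S)\mathbf 1\{S>t+y\}\big]=F(u)+F'(u)\big\{\tfrac29(\omega-1)-4-y\big\}+o(1).\tag{12}$$
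We may average (12) over an independent random $y$ that has a fixed law with exponential tails. This replaces $y$ by its mean, because the event $|y|>\ell^2$ contributes $o(1)$.

**3. Lower bound.** Let $\delta$ be any minimax estimator. Take $u=u_*$ and $\eta=1/L(t)$. Averaging the risk over the sphere and minimizing pointwise in $\delta$,
$$\begin{aligned}\mathbb E_0|\delta|^2+\eta K&\ge\eta\lambda+\mathbb E_0\big[(1+\eta L)|\delta|^2-2\eta Lb\,\delta\cdot Z\big]\\&\ge\eta\lambda-\eta\,\mathbb E_\lambda\Big[\Gamma\,\frac{\eta L}{1+\eta L}\Big].\end{aligned}\tag{13}$$

At the point $s$, the last fraction equals $\Lambda\big(\frac12\int_t^sb\big)$. We compare it with $\Lambda((s-t)/4)$. For $|s-t|\le\ell^2$, the two differ by $\tilde O(K^{-1/2})$ by (9), and this window has probability $\tilde O(K^{-1})$ by (11). Outside the window they differ by at most $e^{-c\ell^2}$, because both are monotone. Since $\Gamma\le\lambda$, replacing one by the other changes the expectation by $o(1)$.

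The function $\Lambda((s-t)/4)$ is the distribution function of $t+4\zeta$, with $\zeta$ standard logistic. By (12) with $\omega=1$, the last expectation in (13) is $u_*-4+o(1)$. Therefore
$$\mathbb E_0|\delta|^2\ge(4-o(1))\,f(t)/f_\lambda(t).$$

By (11), $\mathbb P_\lambda(t<S\le t+1)\sim\varphi(z)/\sigma=2/K$. On this interval, $(\log f_\lambda)'=b/2+(\log f)'=\frac14-\frac14+o(1)$. So $f_\lambda(t)\sim2/K$, and
$$r_K\ge(2-o(1))f(t).\tag{14}$$

**4. Minimaxity of $\delta_2$.** Write $g=jp$, with $j=(1-(K-2)/S)_+$ and $p=\Lambda((S-t+\varepsilon)/4)$.

*The critical range.* We have the identity
$$Sg(2b-g)=\Gamma\,(2p-p^2)+2Sb(j-b)\,p(1-p)-S(j-b)^2p^2 .$$
By (9), $j-b=\tilde O(K^{-1/2})$ when $|S-2K|\le\sigma\ell$. By (11), $\mathbb E_\lambda p(1-p)=\tilde O(K^{-1})$ and $\mathbb E_\lambda p=\tilde O(K^{-1/2})$. The last two terms therefore have expectation $o(1)$.

The function $2p-p^2$ is the distribution function of $t-\varepsilon+4\min(\zeta_1,\zeta_2)$, for independent standard logistic $\zeta_1,\zeta_2$. Also $\mathbb E\min(\zeta_1,\zeta_2)=-\int\Lambda(1-\Lambda)=-1$. So (8) and (12) give
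$$K-\mathbb E_\theta|\delta_2-\theta|^2=F(u)-u+F'(u)\big\{\tfrac29(\omega-1)+\varepsilon\big\}+o(1).$$
If $|\omega-1|\le\varepsilon$, the right side is at least $\frac79\varepsilon e^{-\varepsilon}-o(1)$. Otherwise, (7) shows that $F(u)-u=u_*(e^{\omega-1}-\omega+o(1))$ tends uniformly to infinity, while the other terms stay bounded. In both cases the risk is below $K$ for large $K$.

*A bound for the other ranges.* Let $\mathcal L=|jZ-\theta|^2$. By convexity,
$$\mathbb E_\theta|\delta_2-\theta|^2\le\lambda\,\mathbb E(1-p)+\mathbb E[p\mathcal L].\tag{15}$$
Suppose $u\le K^{0.6}$ and write $Z=\theta+\xi$. Outside an event of probability $O(e^{-cK^{0.2}})$, both $\big||\xi|^2-K\big|$ and $|\theta\cdot\xi|$ are at most $K^{0.6}$. In that case $j=\lambda/(K+\lambda)+O(K^{-0.4})$, and
$$\mathcal L=\frac{K\lambda}{K+\lambda}+O(K^{0.6})\le0.6K .$$
Since $\mathcal L\le|\xi|^2+\lambda$ always holds, (15) yields
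$$\mathbb E_\theta|\delta_2-\theta|^2\le\lambda-(\lambda-0.6K)\,\mathbb Ep+o(1)\qquad\text{for }u\le K^{0.6}.\tag{16}$$

*Range $u\le-1$.* The right side of (16) is at most $\max(\lambda,0.6K)+o(1)<K$.

*Range $3u_*\le u\le\sigma z$.* Here $0\le a\le z$, and (10) gives
$$\mathbb Ep\ge(1-o(1))\,\mathbb P_\lambda(S>t+\ell)=(1-o(1))\,\bar\Phi(a).$$
The convex function $F(u)-2u$ is negative at $u_*$. By (7) it is positive at $3u_*$, since $e^2>6$. It is therefore positive on the whole range. So (16) is at most $K+u-(1.6-o(1))u<K$.

*Range $\sigma z\le u\le K^{0.6}$.* The mean $\mathbb Ep$ increases with $\lambda$, so it is at least $(1-o(1))\bar\Phi(M)=\frac12-o(1)$. So (16) is at most $K+u-0.1K<K$.

*Range $u\ge K^{0.6}$.* The positive-part rule dominates the James–Stein estimator, whose risk is $K-(K-2)^2\,\mathbb E(1/S)$. Hence $\mathbb E\mathcal L\le K-(K-2)^2/(K+\lambda)$. Gaussian and $\chi^2$ tail bounds give
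$$\mathbb E(1-p)\le\mathbb P_\lambda(S\le2K+u/2)+e^{-u/16}\le3e^{-c\min(u^2/K,\,u)} .$$
For large $K$, this is less than $(K-2)^2/(\lambda(K+\lambda))$ throughout the range. So (15) is less than $K$.

These ranges cover every $\lambda\ge0$, so $\delta_2$ is minimax for large $K$.

**5. Wrap up.** Put $t'=t-\varepsilon$. The density $f$ is log-concave and $(\log f)'(t')\to-1/4$. Hence $f(t'+y)/f(t')$ tends to $e^{-y/4}$, and is at most $e^{-y/4+|y|/8}$ for large $K$. At $s=t'+y$ we also have $sj^2/K\to1/2$. Dominated convergence gives
$$\frac{\mathbb E_0|\delta_2|^2}K\sim\frac{f(t')}2\int\Lambda(y/4)^2e^{-y/4}\,dy=2f(t')\sim2e^{\varepsilon/4}f(t).$$
Since $\varepsilon$ is arbitrary, (14), Step 4 and Lemma 1 give $\rho(Q)\sim r_K\sim2f(t)$.

Finally, Stirling's formula gives $f(2K)\sim(2/e)^{K/2}/(4\sqrt{\pi K})$. With $y=t-2K$,
$$\log\frac{f(t)}{f(2K)}=-\frac y4-\frac{y^2}{16K}+o(1),\qquad\frac{y^2}{16K}=\frac38(z^2+2)+o(1).$$
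Substituting the value of $y$ gives (4). $\blacksquare$

### A.4 Proposition 3

**Proof.** Let $\psi(s)=\psi_0(s-2K)$, where $\psi_0\ge0$ is a fixed, smooth, non-zero function supported in $[0,1]$. Test (2) against $\psi(|z|^2)$ times the standard Gaussian density. With $d=\delta-z$, this gives
$$\mathbb E_0\big[\psi(S)(|\delta|^2-S)-4\psi'(S)\,\delta\cdot Z+4S\psi'(S)\big]\le0 .$$
Using the identity $2\,\mathbb E_0[S\psi'(S)]=\mathbb E_0[(S-K)\psi(S)]$, we obtain
$$\mathbb E_0\big[\psi(S)(S-2K)\big]\le4\,\mathbb E_0\big[\psi'(S)\,\delta\cdot Z\big].$$
The left side is at least $cf(2K)$. By Cauchy–Schwarz, the right side is at most $C\sqrt{Kf(2K)\,\mathbb E_0|\delta|^2}$. Hence
$$\mathbb E_0|\delta|^2/K\ge cf(2K)/K^2\asymp K^{-5/2}(2/e)^{K/2}.$$

Conversely, $\delta_1$ satisfies (2), by the computation in Section A.1. Since $(\log f)'\le-1/4$ beyond $2K-4$,
$$\mathbb E_0|\delta_1|^2\le\frac{f(2K-4)}{2K-4}\int_0^\infty y^2e^{-y/4}\,dy\le\frac{Cf(2K)}K .$$
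The comparison with $r_K$ follows from (4). $\blacksquare$

### A.5 Corollary 1

**Proof.** The laws are balanced, and $V/W\asymp\gamma$ uniformly in $K$. The price of safety minus one therefore has order $\rho/\gamma$.

By (4), the ratio of consecutive terms of the sequence $2f(t_K)$ tends to $e^{-I_0}<1$. So $K^*\to\infty$, and the term of index $K^*$ has order $\gamma$. This gives both limits when $K\to\infty$. For bounded $K$, Proposition 1 keeps $\rho$ away from zero, and the price diverges.

Taking logarithms in (4),
$$I_0K^*+(1+o(1))\sqrt{\tfrac38K^*\log K^*}=\log(1/\gamma).$$
Solving for $K^*$ gives the stated expansion. $\blacksquare$

### A.6 Proposition 4

**Proof.** We show that the standard ranking is a proper Bayes rule in the limit experiment. This is a classical route in ranking problems (Eaton, 1967).

Fix $Q$, and let $O$ be the set of orderings that are optimal at $Q$. For fixed $h$ and large $n$, every ordering in $O$ beats every ordering outside $O$ at $Q+h/\sqrt n$. Replacing $\hat o_n$ by a fixed element of $O$ whenever $\hat o_n\notin O$ can then only increase $\Delta_n(Q+h/\sqrt n)$. It therefore suffices to treat rules with values in $O$ that satisfy $\liminf_n\Delta_n(Q+h/\sqrt n)\ge0$ for all $h$.

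Exchanging adjacent strata shows that $o_n$ maximizes $\langle m_o,\hat\tau^{IPE}\rangle$. It lies in $O$ except with exponentially small probability. Let $\dot\tau$ be the derivative of $\tau$ at $Q$, and let $G\sim\mathcal N(h,\Sigma)$. Then $o_n$ converges in law to the maximizer $o^*$ of $\langle m_o,\dot\tau G\rangle$ over $O$. This maximizer is almost surely unique, because $\dot\tau$ has rank $K$ and the vectors $m_o$ are distinct.

As in Section A.1, every subsequence has a further subsequence along which $\hat o_n$ converges in law, under every $h$, to a randomized function $\hat o$ of $G$. Along it,
$$\Delta_n(Q+h/\sqrt n)\to\Delta(h)=\mathbb E_h\langle m_{\hat o}-m_{o^*},\dot\tau h\rangle\ge0 .$$
Draw $h\sim\mathcal N(0,\Sigma)$. Then $\mathbb E[h\mid G]=G/2$, so
$$\mathbb E\,\Delta(h)=\tfrac12\,\mathbb E\langle m_{\hat o}-m_{o^*},\dot\tau G\rangle\le0 .$$
Since $\Delta$ is continuous and non-negative, it vanishes everywhere. $\blacksquare$
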